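# The cost of generating regenerative cycles from a black-box simulator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henderson and Glynn showed that the residual distribution used to split a Markov chain cannot, in general, be sampled from simulated transitions alone. We show that if a Harris chain is observed through a discrete label, its labeled cycles can nevertheless be generated exactly. This requires a simulator that can be restarted and a splitting constant strictly below the minorization constant λ. We then determine the cost for the class of chains minorized on the whole space by λφ, where φ is nonatomic and charges each of $b\ge2$ labels. For cycles that regenerate according to φ, the number of simulator calls can have a uniformly bounded $r$th moment when

$$r<\min\left\{\frac12,\ \frac{\log(1/(1-\lambda))}{\log b}\right\},$$

and cannot when $r$ exceeds this value. Whatever regeneration distribution is used, a scheme that is valid for the whole class has infinite expected cost on the i.i.d. chain.

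*Keywords:* Regenerative simulation; Exact sampling; Bernoulli factory; Particle filter

## 1. Introduction

A program simulates a Markov chain, one transition at a time, from any state that you supply. Each state is red or black. With probability 1/4 the program ignores your state and returns a variate from a known nonatomic distribution φ, under which both colors are possible. It does not report when this happens, and you know nothing else about it. Can you produce i.i.d. finite strings of colors that, laid end to end, have exactly the law of the colors of the chain started from φ? If so, how long will it take?

Such strings are the input to the regenerative method of steady-state simulation, with the color standing for a discrete quantity such as a queue length. They are usually obtained by splitting [1,17]. One writes the transition kernel as $P=\lambda\varphi+(1-\lambda)Q$ and ends a cycle whenever the component φ is used. The standard implementation evaluates a transition density [15].

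Henderson and Glynn [9] asked whether simulated transitions could replace the density. They proved that no general algorithm turns variates from $P$ into a variate from $Q$, and suggested that no practical algorithm of this kind can detect regenerations. Their theorems leave three ways out. The proofs use residual densities that vanish or approach zero, so one might split with a constant smaller than λ. One might generate only the discrete quantity of interest, and not the state. Finally, one might use regenerations that do not come from splitting.

The closest positive result is that of Lee, Doucet and Łatuszyński [14]. They take the first way out when φ is a point mass and the minorization holds on the whole space. Using Bernoulli factories [10,12,16], they simulate the split chain at finite expected cost. Without an atom, Bertail and Clémençon [2] obtain approximate cycles by estimating the transition density. We know of no earlier exact scheme, or lower bound on cost, for cycles of a discrete observable when φ is nonatomic and the kernel is otherwise arbitrary.

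We show that the first two ways out together remove the nonexistence obstruction, with no smoothness assumption. However, all three together do not give finite expected cost when φ is nonatomic. For a minorization on the whole space, and a nonatomic φ charging each of $b$ labels, we find the critical moment of the cost of regenerating according to φ. It changes form at $b(1-\lambda)^2=1$.

Section 2 sets up the problem. Section 3 constructs the schemes, and Section 4 proves the lower bounds. Section 5 combines the two and answers the opening question.

## 2. Cycles of a labeled chain

Let $P$ be a transition kernel on a standard Borel space Σ such that

$$P(x,\cdot)\ge\lambda\varphi(\cdot)\qquad\text{for all }x\in A. \tag{1}$$

The set $A$, the constant $\lambda\in(0,1)$ and the distribution φ are known, and $P$ is not. Let $f$ be a known measurable map from Σ to a countable set $S$ of *labels*. We assume that $f(x)$ determines whether $x\in A$. The *label process* is $Y=(f(X_1),f(X_2),\ldots)$, where $X_1\sim\varphi$ unless stated otherwise.

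**Remark 1.** If the minorization concerns an $m$-step kernel, as in [9], then $P$ stands for that kernel and labels are recorded every $m$ steps.

**Definition 1.** A *scheme* makes a sequence of calls. At each call it submits a state $x$, chosen measurably from the earlier replies and its own independent randomness, and receives a fresh variate from $P(x,\cdot)$. It stops after $T$ calls, where $T$ is an a.s. finite stopping time, and returns an output. When the output is a word $W$ of length τ, we require $T\ge\tau$, adding idle calls if necessary.

Thus we charge for simulated transitions and for writing the output. Other computation, including sampling from φ, is free.

For $0<\beta\le\lambda$, put $R(x,\cdot)=P(x,\cdot)-\beta I(x\in A)\varphi(\cdot)$. Start from φ. At a state $x$, stop with probability $\beta I(x\in A)$, and otherwise move according to the normalization of $R(x,\cdot)$. We call the resulting word of labels the *β-cycle*.

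Our results on cost use the following condition.

**(D)** $A=\Sigma$, the set $S$ has $b$ elements with $2\le b<\infty$, and $p(s):=\varphi(f=s)>0$ for every $s\in S$.

Under (D), let $\mathcal K$ be the class of all kernels satisfying (1), and define

$$\gamma(\beta)=\min\left\{\frac12,\ \frac{\log(1/(1-\beta))}{\log b}\right\}.$$

**Definition 2.** A *cycle generator* is a scheme that returns a nonempty word $W$ such that, for every $P\in\mathcal K$, the concatenation of i.i.d. copies of $W$ has the law of $Y$. Equivalently, with $W$ and $Y$ independent,

$$WY\overset{d}{=}Y. \tag{2}$$

A scheme that returns the β-cycle is a cycle generator, but the definition allows any rule for ending a cycle.

For a kernel or measure $K$, a subscript $s$ denotes restriction of the arrival state to $\{f=s\}$. For a word $w=w_1\cdots w_n$, let

$$\mu(w)=\varphi_{w_1}P_{w_2}\cdots P_{w_n}1$$

be the probability that $Y$ begins with $w$. We write $w_{i:j}=w_i\cdots w_j$, and give the empty word probability 1. A *$v$-coin* is a Bernoulli($v$) variate.

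## 3. Two existence results

We use the following linear Bernoulli factory.

**Theorem 1** (Huber [10]). *Let $c>1$ and $\delta\in(0,1)$. There is an algorithm that, whenever $cz\le1-\delta$, produces a $cz$-coin from an expected number of at most $9.5c/\delta$ independent $z$-coins.*

For $c\le1$, thinning a single coin suffices. The next lemma is a familiar consequence of such factories; compare [11,14,16].

**Lemma 2.** *Let $M>1$ and $\ell>0$ be known. Suppose that $|\xi|\le M$ and $v=E\xi\in[\ell,1-\ell]$. Then a $v$-coin can be produced from independent copies of ξ, the expected number of which is bounded in terms of $M$ and $\ell$.*

**Proof.** One copy of ξ gives a $(v+M)/(2M)$-coin. Theorem 1 converts such coins into a $(v+M)/(M+1)$-coin, since this probability is at most $1-\ell/(M+1)$. Its complement is a $(1-v)/(M+1)$-coin. Multiply by $M+1$ using Theorem 1, and take the complement again. □

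Our first result does not need (D).

**Theorem 3.** *Let $0<\beta<\lambda$. There is a single scheme that generates the β-cycle exactly for every $P$ that satisfies (1) and under which $A$ is visited infinitely often a.s. from every state.*

**Proof.** For a word $w$ of length $n$, the probability that the β-cycle begins with $w$ is $a(w)=\varphi_{w_1}R_{w_2}\cdots R_{w_n}1$. Since $(1-\beta/\lambda)P\le R\le P$,

$$(1-\beta/\lambda)^n\mu(w)\le a(w)\le\mu(w). \tag{3}$$

Suppose that $\mu(w)>0$. We first construct an $a(w)/(2\mu(w))$-coin. Expanding the product gives

$$a(w)=\sum_{J\subseteq\{2,\ldots,n\}}(-1)^{|J|}\mu_J(w),$$

where $\mu_J$ is defined like μ, with $\beta I(x\in A)\varphi$ replacing $P(x,\cdot)$ at the steps in $J$. We have $0\le\mu_J(w)\le\mu(w)$, and direct simulation gives coins for both probabilities.

Repeatedly flip one of these two coins, chosen by a fair toss, until a flip succeeds. This is a Bernoulli race [5]. The successful coin is the $\mu_J(w)$-coin with probability

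$$z=\frac{\mu_J(w)}{\mu_J(w)+\mu(w)}\le\frac12.$$

Theorem 1 then gives $(3z/2)$-coins. Flip $j\ge1$ of them, where $j$ is chosen with probability $\frac12(2/3)^j$. They all succeed with probability $\frac12\sum_{j\ge1}z^j=\mu_J(w)/(2\mu(w))$. The signed sum over $J$ of the resulting coins is bounded by $2^n$ and has mean $a(w)/(2\mu(w))$. By (3), Lemma 2 supplies the desired coin.

Now draw the first label using φ. Given the labels $u$ produced so far, stop with probability β if the last one indicates a state in $A$. If the cycle continues, simulate paths of length $|u|+1$ from φ until the labels have the form $us$. Accept $s$ with probability $a(us)/(2\mu(us))$, and repeat until a label is accepted. The accepted label has probability proportional to $a(us)$, as required. Each step ends a.s., and recurrence makes the cycle a.s. finite. □

**Remark 2.** One cannot allow $\beta=\lambda$. Take $A=\Sigma$, $\lambda=1/2$, and two labels that are equally likely under φ. Let $P(x,\cdot)$ reweight them to Bernoulli($z$), where $z\in[1/4,3/4]$. When the λ-cycle has a second label, that label is a $(2z-1/2)$-coin. Such a coin cannot be generated over this range of $z$ [9,12].

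The scheme just given waits for entire words to recur, which is wasteful. To improve it, we first show that an exact coin can be built from estimators with error guarantees. The proof uses a randomized telescoping sum, as in [8], and amplifies the rare large increments separately so that the sum stays bounded.

**Lemma 4.** *Let $\alpha>2$ and $0<r<1/\alpha$, and let $v\in[\ell,1-\ell]$ with $\ell>0$ known. Suppose that for each $j\ge0$ one can generate $V_j\in[0,1]$, at expected cost at most $K2^{\alpha j}$, such that*

$$\Pr(|V_j-v|>2^{-j})\le4^{-j}.$$

*Then a $v$-coin can be generated at a cost whose $r$th moment is at most $C(\alpha,r,\ell)K^r$. The value of $K$ need not be known.*

**Proof.** Let $D_j'$ be $V_{j+1}-V_j$ clipped to $[-2^{1-j},2^{1-j}]$, and let $D_j''=V_{j+1}-V_j-D_j'$. Then $|D_j''|\le1$ and $\Pr(D_j''\ne0)\le2\cdot4^{-j}$. By Theorem 1, we can generate coins $C_j^\pm$ with means

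$$4^{j-1}E(D_j'')^\pm\le1/2$$

from an expected number $O(4^j)$ of copies of $D_j''$.

Draw independent indices with $\Pr(J=j)=2^{-j-1}$ and $\Pr(J'=j)=3\cdot4^{-j-1}$ for $j\ge0$, and generate

$$\xi=V_0+2^{J+1}D_J'+\tfrac{16}{3}\,(C_{J'}^+-C_{J'}^-).$$

Then $|\xi|\le11$ and

$$E\xi=EV_0+\sum_j(ED_j'+ED_j'')=\lim_jEV_j=v.$$

By Wald's identity, Jensen's inequality and the subadditivity of $x^r$, the cost of ξ has $r$th moment at most

$$K^r+C\sum_j2^{-j}(K2^{\alpha j})^r+C\sum_j4^{-j}(4^jK2^{\alpha j})^r\le CK^r.$$

The sums converge because $\alpha r<1$ and $2r<1$. Now apply Lemma 2. Subadditivity and Wald's identity show that this multiplies the bound by a constant. □

For the rest of this section assume (D), fix $0<\beta<\lambda$, and put

$$\rho=1-\beta,\qquad Q=\frac{P-\beta\varphi}{\rho},\qquad B=\max\{b,\rho^{-2}\}.$$

Define $q(w)$ like $\mu(w)$, with $Q$ in place of $P$. The β-cycle has length $n$ with probability $\beta\rho^{n-1}$, and given this length its law is $q$ on $S^n$. Constants $C$ below do not depend on $P$, on $n$ or on the words involved.

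We need a suitable scale for errors in estimating $q(w)$. Fix $n$, set $\omega(\emptyset)=1$, and for $1\le|w|\le n$ define

$$\omega(w)=\max\Big\{q(w),\ \mu(w),\ b^{-|w|},\ \frac1n\max_{w=uu'}\omega(u)\omega(u')\Big\}. \tag{4}$$

The inner maximum is over factorizations into two nonempty words. For all words with $|uu'|\le n$,

$$\omega(u)\omega(u')\le n\,\omega(uu'),\qquad \omega(u)\le n\,b^{|u'|}\omega(uu'). \tag{5}$$

Unwinding (4) expresses $\omega(w)$ as a maximum over ways of cutting $w$ into pieces. Each cut contributes $1/n$, and each piece contributes its mass under one of three probability distributions. Hence, for $1\le l\le n$,

$$\sum_{|w|=l}\omega(w)\le3(1+3/n)^{l-1}\le3e^3. \tag{6}$$

The next estimator is a particle filter with signed weights. Its analysis starts from the usual martingale decomposition for particle systems [4].

**Lemma 5.** *For $|w|\le n$ and $0<\varepsilon\le1$, one can estimate $q(w)$ to within $\varepsilon\omega(w)$, with probability at least $3/4$, using at most $Cn^{13}B^n\varepsilon^{-2}$ calls. The same holds for $\mu(w)$.*

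**Proof.** Adjoin a state $*$ with $P(*,\cdot)=Q(*,\cdot)=\varphi$. At time $t$ we hold particles $x_i$ with real weights $c_i$. Write

$$\eta_t=\sum_ic_i\delta_{x_i},\qquad \Gamma_t=\sum_i|c_i|\delta_{x_i},\qquad m_t=\eta_t(1).$$

At time 0 there is one particle, at $*$, with weight 1. In terms of the particles at time $t-1$,

$$\eta_{t-1}Q=\sum_i\frac{c_i}{\rho}P(x_i,\cdot)-\frac{\beta m_{t-1}}{\rho}\varphi.$$

The absolute values of these coefficients sum to $Z_t=\rho^{-1}(\Gamma_{t-1}(1)+\beta|m_{t-1}|)$.

Generate $N=\lceil288\,b\,n^{12}B^n\varepsilon^{-2}\rceil$ new particles independently, as follows. Choose a term with probability proportional to the absolute value of its coefficient, and draw a state from that term's distribution. Give it weight $\pm Z_t/N$ according to the sign of the coefficient, and delete it unless its label is $w_t$. If $Z_t=0$, there are no new particles. Our estimate is $m_{|w|}$, and it takes at most $nN$ calls.

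Conditional on the past, and for any function $0\le h\le1$,

$$
\begin{gathered}
E\eta_t=\eta_{t-1}Q_{w_t},\qquad
E\Gamma_t=\rho^{-1}\big(\Gamma_{t-1}P_{w_t}+\beta|m_{t-1}|\varphi_{w_t}\big),\\
\operatorname{Var}\eta_t(h)\le\frac{Z_t}{N}\,E\Gamma_t(h).
\end{gathered}\tag{7}
$$

Put $\omega_t=\omega(w_{1:t})$. Let $G_t$ be the event that, for every $0\le i\le t$,

$$|m_i-q(w_{1:i})|\le\varepsilon\omega_i\quad\text{and}\quad\Gamma_i(1)\le16n^5\rho^{-i}\omega_i. \tag{8}$$

The event $G_0$ is certain, and $|m_t|\le2\omega_t$ on $G_t$. Let $\bar\Gamma_t=E[\Gamma_t;G_{t-1}]$. By (7), $\bar\Gamma_1\le2\rho^{-1}\varphi_{w_1}$, and $\bar\Gamma_t\le\rho^{-1}(\bar\Gamma_{t-1}P_{w_t}+2\omega_{t-1}\varphi_{w_t})$ for $t\ge2$. Therefore

$$\bar\Gamma_t\le2\rho^{-t}\sum_{i=1}^t\omega_{i-1}\,\varphi_{w_i}P_{w_{i+1}}\cdots P_{w_t}.$$

Fix $1\le l\le|w|$, and let $h_t=Q_{w_{t+1}}\cdots Q_{w_l}1$ for $0\le t\le l$. Substitute $P=\beta\varphi+\rho Q$ and group terms by the last use of φ. This gives

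$$\varphi_{w_i}P_{w_{i+1}}\cdots P_{w_t}h_t\le\sum_{j=i}^t\mu(w_{i:j-1})\,q(w_{j:l}).$$

By (5), $\omega_{i-1}\mu(w_{i:j-1})q(w_{j:l})\le n^2\omega_l$. There are at most $n^2$ pairs $(i,j)$, so

$$\bar\Gamma_t(h_t)\le2n^4\rho^{-t}\omega_l. \tag{9}$$

Take $t=l$, so that $h_t=1$. By Markov's inequality, the probability that $G_{l-1}$ holds and the second condition in (8) fails at $l$ is at most $1/(8n)$.

For the first condition, note that on $G_{t-1}$, by (5),

$$Z_t\le18n^5\rho^{-t}\omega_{t-1}\le18n^6\rho^{-t}b^{l-t+1}\omega_l.$$

The variables $d_t=(\eta_t(h_t)-\eta_{t-1}(h_{t-1}))I(G_{t-1})$, $1\le t\le l$, are martingale differences. On $G_{l-1}$ their sum is $m_l-q(w_{1:l})$. By (7) and (9),

$$Ed_t^2\le\frac{36\,b\,n^{10}}{N}\,\rho^{-2t}b^{l-t}\,\omega_l^2\le\frac{36\,b\,n^{10}B^n}{N}\,\omega_l^2. \tag{10}$$

By Chebyshev's inequality, the probability that $G_{l-1}$ holds and the first condition fails at $l$ is also at most $1/(8n)$. Summing over $l$ gives $\Pr(G_{|w|})\ge3/4$.

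To estimate $\mu(w)$, run the same filter with $\beta=0$, keeping $N$ and ω unchanged. The argument applies with $P$, μ and 1 in place of $Q$, $q$ and ρ. □

The scale ω is unknown, but it can be recovered from these same estimates.

**Lemma 6.** *Let $2<\alpha<3$, $1\le|u|<n$ and $s\in S$. Put*

$$\kappa=\frac{\omega(u)+\omega(us)}{q(u)}.$$

*The estimators required in Lemma 4 exist for $v=q(us)/q(u)$, with $K=Cn^{18}B^n\kappa^\alpha$.*

**Proof.** We work in independent stages. Stage $i\ge1$ sets $\varepsilon_i=2^{-i}/n$ and computes estimates $\hat q(w)$ and $\hat\mu(w)$ for all contiguous subwords $w$ of $us$. Call the stage *good* if every error is at most $\varepsilon_i\omega(w)$. Taking each estimate to be a median of $O(ni)$ runs of Lemma 5 makes the stage good with probability at least $1-8^{-i}$. Its cost is at most

$$Cn^{18}B^n\,i4^i\le Cn^{18}B^n2^{\alpha i}.$$

Compute $\hat\omega$ by using the estimates in (4). At a good stage, induction on length gives

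$$(1-\varepsilon_i)^{|w|}\omega(w)\le\hat\omega(w)\le(1+\varepsilon_i)^{|w|}\omega(w).$$

Thus $\hat\Omega=\hat\omega(u)+\hat\omega(us)$ is within a factor 2 of $\Omega=\omega(u)+\omega(us)$.

To generate $V_j$, run stages $i=j+1,j+2,\ldots$ until $\hat q(u)\ge2^{j+1}\varepsilon_i\hat\Omega$. Return $\hat q(us)/\hat q(u)$ clipped to $[0,1]$. If the last stage is good, then

$$|\hat q(us)-v\hat q(u)|\le\varepsilon_i\Omega\le2\varepsilon_i\hat\Omega\le2^{-j}\hat q(u).$$

So the error exceeds $2^{-j}$ with probability at most $\sum_{i>j}8^{-i}\le4^{-j}$.

Let $i_*$ be the least integer with $2^{i_*}\ge2^{j+3}\kappa$. At a good stage $i\ge i_*$ we have $\hat q(u)\ge7q(u)/8$ and $2^{j+1}\varepsilon_i\hat\Omega\le q(u)/2$, so the procedure stops. A stage $i>i_*$ is therefore reached with probability at most $8^{1-i}$. Since $\alpha<3$, the expected cost is at most $Cn^{18}B^n2^{\alpha i_*}\le Cn^{18}B^n\kappa^\alpha2^{\alpha j}$. □

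**Theorem 7.** *Assume (D), and let $0<\beta<\lambda$ and $0<r<\gamma(\beta)$. There is a scheme that generates the β-cycle exactly for every $P\in\mathcal K$ and satisfies $\sup_{P\in\mathcal K}E_PT^r<\infty$.*

**Proof.** Choose $\alpha\in(2,3)$ with $\alpha r<1$. Draw the length $n$ and the first label directly. Given a prefix $u$, propose $s$ uniformly from $S$ and accept it with probability $v=q(us)/q(u)$. Repeating until acceptance gives the correct next label, after $b$ proposals on average.

Since $Q(x,\cdot)\ge(\lambda-\beta)\varphi$ and $b\ge2$, we have $v\in[\ell,1-\ell]$ with $\ell=(\lambda-\beta)\min_sp(s)$. Lemmas 4 and 6 therefore supply the acceptance coin. Because $\kappa\ge1$ and $\alpha r<1$,

$$q(u)\kappa^{\alpha r}\le\omega(u)+\omega(us).$$

The prefix $u$ occurs with probability $q(u)$. Subadditivity, Wald's identity and (6) now give

$$E_P[T^r\mid\tau=n]\le n^r+C(n^{18}B^n)^r\sum_{1\le|u|<n}\sum_{s}\big(\omega(u)+\omega(us)\big)\le Cn^{10}B^{nr}.$$

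Hence $E_PT^r\le C\sum_nn^{10}(\rho B^r)^n$. The condition $\rho B^r<1$ is exactly $r<\gamma(\beta)$. □

## 4. Three nonexistence results

Throughout this section, assume (D) and suppose that φ is nonatomic. Any nonatomic probability measure on a standard Borel space is Borel isomorphic to Lebesgue measure [13, Theorem 17.41]. Applying this to each label, we may take

$$\Sigma=S\times[0,1),\qquad f(s,y)=s,\qquad\varphi=p\otimes\mathrm{Leb}.$$

We call $y$ the *tag* of the state. Our examples hide information in the tags.

Let $H$ be a finite set of *types*, and let ψ be a distribution on $H$ with positive rational masses. Let $M$ be a kernel on $S\times H$ with $M\ge\lambda\,p\otimes\psi$. The *ideal simulator* for $(M,\psi)$ keeps a private table of tags and their types. When $(s,y)$ is submitted, it acts as follows.

1. It looks up the type $h$ of $y$. If $y$ is new, it first enters $y$ with an independent type drawn from ψ.
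2. It draws $(s',h')$ from $M((s,h),\cdot)$, and an independent uniform tag $y'$.
3. It enters $y'$ with type $h'$ and replies $(s',y')$.

A star will denote probabilities and expectations under the ideal simulator. A scheme need not terminate against it.

**Lemma 8.** *There is a family $\mathcal K(M,\psi)\subseteq\mathcal K$ with the following properties.*

*(i) For each $P$ in the family, types can be assigned to tags so that (label, type) is a Markov chain with kernel $M$, and has law $p\otimes\psi$ under φ.*

*(ii) Let a scheme terminate a.s. for every $P\in\mathcal K$. Then $E^*T^r\le\sup_{P\in\mathcal K}E_PT^r$. If $F$ is a bounded function of its output and $|E_PF-c|\le\delta$ for all $P$ in the family, then for every $n$,*

$$|E^*[F;T\le n]-c|\le\delta+\|F\|_\infty{\Pr}^*(T>n). \tag{11}$$

**Proof.** Take $L$ such that every $L\psi(h)$ is an integer, and divide $[0,1)$ into $L$ equal cells. Let $\chi:[0,1)\to H$ be constant on cells and give type $h$ to exactly $L\psi(h)$ of them. Define

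$$P^\chi\big((s,y),\{s'\}\times dy'\big)=\frac{M\big((s,\chi(y)),(s',\chi(y'))\big)}{\psi(\chi(y'))}\,dy'.$$

These kernels, over all $L$ and χ, belong to $\mathcal K$ and satisfy (i).

For fixed $L$, choose χ uniformly at random. Consider the record made up of the scheme's own randomness, its first $n$ calls and replies, and the types of all tags involved. Add idle calls if it stops early. Let $h_1,\ldots,h_d$ be the types of the distinct tags, so that $d\le2n$.

On records whose distinct tags lie in distinct cells, the density of this law with respect to the ideal law is

$$\frac{\Pr(d\text{ specified cells receive types }h_1,\ldots,h_d)}{\psi(h_1)\cdots\psi(h_d)}.$$

This tends to 1 uniformly as $L\to\infty$. The ideal law does not depend on $L$, and finitely many distinct tags lie in distinct cells for all large $L$. So the ideal probability of these records also tends to 1. Hence the two laws converge to each other in total variation.

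Apply this to $(T\wedge n)^r$ and let $n\to\infty$ to get the first assertion of (ii). Inequality (11) holds for every mixture of the $P^\chi$, and so holds in the limit. □

In the first example, a label influences the label $k+1$ steps later through a register that the scheme cannot read. The loss of signal along the way is like that in broadcasting on trees [7].

Fix $e:S\to[-1,1]$ with $\sum_sp(s)e(s)=0$ and $\sigma:=\sum_sp(s)e(s)^2>0$. Put $\theta=1-\lambda$. Let $H=\{-1,1\}^k$ with ψ uniform. For $0\le\varepsilon\le1/2$, the kernel $M_\varepsilon$ moves from $(s,h)$ as follows.

- With probability λ it *resets* to $p\otimes\psi$.
- Otherwise the new label is $s'$ with probability $p(s')(1+\varepsilon h_ke(s'))$. Independently, the new type is $(\zeta,h_1,\ldots,h_{k-1})$, where ζ is a random sign with mean $e(s)$.

Following a sign through the register shows that, from any initial distribution,

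$$E[e(Y_{t+k+1})\mid Y_1,\ldots,Y_t]=\varepsilon\theta^{k+1}\sigma\,e(Y_t)\qquad(t\ge1). \tag{12}$$

When the chain starts from $p\otimes\psi$, induction shows that all signs have mean zero and each $Y_t$ has law $p$.

Let $P_0(x,\cdot)=\varphi$ be the i.i.d. kernel. For $\varepsilon=0$, the ideal simulator also returns i.i.d. variates from φ. We write $E_0$ and $\Pr_0$ for both situations.

Suppose that the tag submitted at call $i$ was returned by an earlier call, whose submitted tag was returned by a still earlier call, and so on. If this line of ancestors contains at least $k$ calls, let $c_i=e(s)$, where $s$ is the label submitted at the $k$th ancestor. Otherwise let $c_i=0$. With $s_i'$ the label returned at call $i$, define

$$N_n=\sum_{i\le n}c_i\,e(s_i').$$

Under $P_0$ this is a martingale with increments bounded by 1.

We will use the Burkholder–Davis–Gundy (BDG) inequality [3]. For $a\ge1$, it bounds the $a$th moment of the maximum absolute value of a martingale started at 0 by $C_a$ times the $(a/2)$th moment of its sum of squared increments.

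**Lemma 9.** *Fix $k$, and let a scheme terminate a.s. for every $P\in\mathcal K$, with $E_0\sqrt T<\infty$. Let $F$ be a bounded function of its output. Suppose that*

$$E_PF=a_0+a_1\varepsilon+O(\varepsilon^2)$$

*as $\varepsilon\downarrow0$, uniformly over $P\in\mathcal K(M_\varepsilon,\psi)$. Then $a_1=\theta^{k+1}E_0[FN_T]$.*

**Proof.** Work with the ideal simulator, and include types and resets in its record. Let $I_i$ indicate that call $i$ is not a reset, and let $\zeta_i$ be the last sign in the type of the tag submitted at that call. The likelihood ratio of the first $n$ calls, for ε against 0, is

$$\Lambda_n=\prod_{i\le n}(1+\varepsilon\xi_i),\qquad\xi_i=I_i\zeta_ie(s_i').$$

Put $\Xi_n=\sum_{i\le n}\xi_i$ and $\bar\Xi=\max_{n\le T}|\Xi_n|$. By BDG, $E_0\bar\Xi<\infty$. We claim that the martingale

$$\Delta_n=\Lambda_n-1-\varepsilon\Xi_n=\varepsilon\sum_{i\le n}(\Lambda_{i-1}-1)\xi_i$$

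satisfies

$$\sup_nE_0|\Delta_{T\wedge n}|=o(\varepsilon). \tag{13}$$

Let $T'=\inf\{n:\Lambda_n>2\}$ and $\bar\Delta=\max_{n\le T\wedge T'}|\Delta_n|$. By BDG and dominated convergence,

$$E_0\bar\Delta\le C\varepsilon\,E_0\big[\sqrt T\,\min\{1,(1+\varepsilon)^T-1\}\big]=o(\varepsilon).$$

The event $\{T'\le T\}$ requires $(1+\varepsilon)^T>2$, so its probability tends to 0. On this event $1\le\bar\Delta+\varepsilon\bar\Xi$. Therefore

$${\Pr}_0(T'\le T)\le E_0\bar\Delta+\varepsilon E_0[\bar\Xi;T'\le T]=o(\varepsilon).$$

Since $\Lambda_{T'}\le3$, optional stopping gives $E_0[\Lambda_{T\wedge n};T'\le T\wedge n]\le3\Pr_0(T'\le T)$. It follows that

$$E_0|\Delta_{T\wedge n}|\le E_0\bar\Delta+4{\Pr}_0(T'\le T)+\varepsilon E_0[\bar\Xi;T'\le T],$$

which proves (13).

By change of measure and (13), the following hold uniformly in $n$:

$$
\begin{aligned}
{\Pr}^*_\varepsilon(T>n)&\le E_0[1+\varepsilon\bar\Xi;T>n]+o(\varepsilon),\\
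E_\varepsilon^*[F;T\le n]&=E_0[F(1+\varepsilon\Xi_T);T\le n]+o(\varepsilon).
\end{aligned}
$$

Substitute these in (11) and let $n\to\infty$. We obtain $a_0+a_1\varepsilon=E_0F+\varepsilon E_0[F\Xi_T]+o(\varepsilon)$, so $a_1=E_0[F\Xi_T]$.

When $\varepsilon=0$, the types and resets do not affect the replies, and can be generated after the scheme has finished. Condition on everything the scheme sees. The sign $\zeta_i$ is fair unless call $i$ has $k$ ancestors and none of them is a reset. In that case its mean is $c_i$. So the conditional mean of $I_i\zeta_i$ is $\theta^{k+1}c_i$, and that of $\Xi_T$ is $\theta^{k+1}N_T$. □

**Theorem 10.** *Assume (D), and let φ be nonatomic. Every cycle generator has $E_0\sqrt T=\infty$.*

**Proof.** Suppose not. Let $F=e(W_1)e(W_{k+2})$ if $\tau\ge k+2$, and $F=0$ otherwise. Take $P\in\mathcal K(M_\varepsilon,\psi)$. If $\tau\le k+1$, then label $k+2$ of $WY$ has conditional law $p$ given $W$. So (2) and (12) give

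$$E_PF=E_P[e(Y_1)e(Y_{k+2})]=\varepsilon\theta^{k+1}\sigma^2.$$

Lemma 9 now yields $\sigma^2=E_0[FN_T]$.

For any $m$, we have $|N_T|\le m+|N_T-N_{T\wedge m}|$ and $|F|\le I(T>k)$. By BDG,

$$\sigma^2\le m{\Pr}_0(T>k)+CE_0\sqrt{(T-m)^+}.$$

The law of $T$ under $P_0$ does not depend on $k$. Letting $k\to\infty$ and then $m\to\infty$ gives a contradiction. □

One might hope to do better by letting cycles start from a distribution other than φ, perhaps one that depends on $P$ and is never computed. The expected cost is still infinite.

**Theorem 11.** *Assume (D), and let φ be nonatomic. Suppose that a scheme returns a nonempty word. Suppose also that, for every $P\in\mathcal K$, the concatenation of i.i.d. outputs has the law of the label process under some initial distribution $\nu_P$. Then $E_0T=\infty$.*

**Proof.** Suppose that $E_0T<\infty$. Then $E_0\tau<\infty$, $E_0N_T=0$ and $E_0N_T^2\le E_0T$. Let $(W^{(i)},\tau_i,N^{(i)})$ be i.i.d. copies of $(W,\tau,N_T)$, and in this proof let $Y=W^{(1)}W^{(2)}\cdots$.

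For $P\in\mathcal K(M_\varepsilon,\psi)$ and $t\ge2$, the law of $Y_t$ is $p+O(\varepsilon)$, whatever $\nu_P$ is. So (12) gives

$$E_Pe(Y_j)=O(\varepsilon^2)\quad(j\ge k+3),\qquad E_P[e(Y_2)e(Y_{k+3})]=\varepsilon\theta^{k+1}\sigma^2+O(\varepsilon^2).$$

Apply Lemma 9 to the scheme made up of enough independent runs to determine these labels. Under $P_0$, a run a.s. never submits a tag returned in another run, so the martingale $N$ adds over runs. Define $x_j=\sum_iE_0[e(Y_j)N^{(i)}]$ for $j\ge1$. We obtain

$$x_j=0\quad(j\ge k+3),\qquad\sum_iE_0[e(Y_2)e(Y_{k+3})N^{(i)}]=\sigma^2. \tag{14}$$

Let $(u_n)$ be the renewal sequence of τ under $P_0$, with $u_n=0$ for $n<0$. Conditioning on the position at which each word starts gives

$$x_j=\sum_{l\ge1}u_{j-l}\,y_l,\qquad y_l=E_0[e(Y_l)N^{(1)}].$$

Under $P_0$ we have $E_0e(Y_t)=0$ for $t\ge2$. So the event $\{\tau_1\le l-2\}$ contributes nothing to $y_l$, and

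$$|y_l|\le\bar y_l:=\big(E_0T\cdot{\Pr}_0(\tau\ge l-1)\big)^{1/2}\to0.$$

Let $d$ be the greatest common divisor of the support of τ. Since $E_0\tau<\infty$, we have $\sum_n|u_{n+d}-u_n|<\infty$. This is the classical consequence of Wiener's lemma for renewal sequences [6]. Therefore

$$|x_{j+d}-x_j|\le\delta_j:=\sum_{l\ge1}|u_{j+d-l}-u_{j-l}|\,\bar y_l.$$

The sequence $(\delta_j)$ is bounded, tends to 0, and does not depend on $k$. By the first part of (14),

$$|x_j|\le\delta_j+\delta_{j+1}+\cdots+\delta_{k+2}\qquad(1\le j\le k+2). \tag{15}$$

Put $\tau'=\tau_1+\tau_2$, and consider the sum in (14). The event $\{\tau'\le k+1\}$ contributes nothing to the terms $i=1,2$. Together these terms are at most $2(E_0T\cdot\Pr_0(\tau'\ge k+2))^{1/2}$ in absolute value, which tends to 0 as $k\to\infty$.

The remaining terms sum to $E_0[e(Y_2)x_{k+3-\tau'};\tau'\le k+2]$. By (15), the integrand tends to 0 and is bounded in absolute value by the integrable variable $\tau'\sup_j\delta_j$. So the whole sum tends to 0, contradicting (14). □

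The second obstruction comes from the number of possible words. A cycle generator must compensate for words that are unusually rare just after a regeneration, and it takes many samples to find out which words those are.

**Theorem 12.** *Assume (D), and let φ be nonatomic. If a cycle generator satisfies $\sup_{P\in\mathcal K}E_PT^r<\infty$ for some $r>0$, then $b^r(1-\lambda)\le1$.*

**Proof.** Let $K$ be the supremum. By Theorem 10, $r<1/2$. For large $k$, put

$$H=S^k,\qquad D=b^k,\qquad g=\lceil D/k\rceil,\qquad c=g/D,\qquad\lambda_k=\frac{\lambda}{1-c}<1.$$

Fix a label $s_0$. From $(s,h)$, the kernel $M$ *jumps* to $p\otimes\mathrm{Unif}(H)$ with probability $\lambda_k$. Otherwise it moves to label $h_1$ and type $(h_2,\ldots,h_k,s_0)$. So the type is a list of labels waiting to appear.

For $G\subset H$ with $|G|=g$, let

$$\psi_G=\tfrac12\mathrm{Unif}(H)+\tfrac12\mathrm{Unif}(H\setminus G).$$

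Then $\psi_G\le(1-c)^{-1}\mathrm{Unif}(H)$, so $M\ge\lambda\,p\otimes\psi_G$. Run the generator against the ideal simulator for $(M,\psi_G)$, and let $Y$ be an independent label process of $M$ started from $p\otimes\psi_G$. Lemma 8 gives $E^*T^r\le K$, so the generator terminates. Applying (11) to $F(w)=\Pr(wY\in\cdot)$ shows that (2) continues to hold.

Now choose $G$ uniformly at random. All probabilities below include this choice. Given $G$, let $Z_0,Z_1,\ldots$ be i.i.d. uniform on $H\setminus G$. Each variate from $\psi_G$ is obtained by a fair choice between a uniform element of $H$ and one of the $Z_i$. We reserve $Z_0$ for the initial type of $Y$, and $Z_i$ for call $i$. Let $\mathcal R$ comprise all other randomness, which is independent of $G$ and the $Z_i$.

Let $\mathcal H_n$ be generated by $\mathcal R,Z_0,\ldots,Z_n$. Then $T$ is a stopping time for $(\mathcal H_n)$, and $WY$ is $\mathcal H_T$-measurable. Given $\mathcal H_n$, the set $G$ is uniform among the $g$-subsets that avoid $Z_0,\ldots,Z_n$. If $n+1\le D/2$, any specified word then lies in $G$ with probability at most $g/(D-n-1)\le c+2(n+1)/D$. So every $\mathcal H_T$-measurable $V\in H$ satisfies

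$$\Pr(V\in G\mid\mathcal H_T)\le c+\min\{1,4T/D\}. \tag{16}$$

For a sequence $y$ of labels, write $[y]_t=(y_{t+2},\ldots,y_{t+k+1})$. Fix $t\ge1$. Given $\mathcal R$, the $i$th letter of $[Y]_t$ is either a constant or letter $t+i$ of $Z_0$. Solving from the last letter backward, exactly one value of $Z_0$ satisfies $[Y]_t=Z_0$. Since $Z_0$ is unconditionally uniform on $H$,

$$\Pr([Y]_t\in G)=\Big(1-\frac1D\Big)\frac{g}{D-1}=c. \tag{17}$$

Let $\mathcal E\in\mathcal H_T$ be the event that $\tau=t$, the fair choice for the initial type of $Y$ selects $Z_0$, and $Y$ makes no jump in its first $k$ transitions. Then

$$\Pr(\mathcal E)=\tfrac12(1-\lambda_k)^k\Pr(\tau=t).$$

On $\mathcal E$ we have $[WY]_t=[Y]_0=Z_0\notin G$. Applying (16) off $\mathcal E$, and using (2) and (17), we get

$$c=\Pr([WY]_t\in G)\le c\,(1-\Pr(\mathcal E))+4^rKD^{-r}.$$

Put $t_0=\lceil(2K)^{1/r}\rceil$. Since $\tau\le T$, Markov's inequality gives $\Pr(\tau\le t_0)\ge1/2$. So we may choose $t$ with $\Pr(\tau=t)\ge1/(2t_0)$. As $c\ge1/k$, it follows that

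$$\frac{(1-\lambda_k)^k}{4kt_0}\le4^rKb^{-kr}.$$

Take $k$th roots and let $k\to\infty$. Since $\lambda_k\to\lambda$, we obtain $1-\lambda\le b^{-r}$. □

## 5. Discussion

The upper and lower bounds meet.

**Corollary 13.** *Assume (D), and let φ be nonatomic. A cycle generator with $\sup_{P\in\mathcal K}E_PT^r<\infty$ exists if $0<r<\gamma(\lambda)$, and does not exist if $r>\gamma(\lambda)$. If $b(1-\lambda)^2\le1$, then $\gamma(\lambda)=1/2$, and none exists for $r=1/2$ either.*

**Proof.** For $r<\gamma(\lambda)$, apply Theorem 7 with β close enough to λ. The other assertions follow from Theorems 10 and 12. □

Thus no rule for ending cycles that regenerate according to φ improves on the exponent reached by ordinary splitting as $\beta\uparrow\lambda$. Both obstructions are visible in the factor $\rho^{-2t}b^{l-t}$ of (10). The first part pays for recovering a signal weakened by hidden resets, and the second pays for the number of words.

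The regenerative method often uses only the length and total reward of a cycle. Asking for this pair alone does not make splitting affordable.

**Proposition 14.** *Assume (D), let φ be nonatomic, and let $0<\beta<\lambda$. Let $g:S\to\mathbb R$ be nonconstant. Any scheme that generates $(\tau,\sum_{t\le\tau}g(W_t))$ for the β-cycle, for every $P\in\mathcal K$, has $E_0T^r=\infty$ for all $r>1/2$.*

**Proof.** Obtain $e$ by centering and scaling $g$. Then $F=(\sum_{t\le\tau}e(W_t))^2I(\tau=k+2)$ is a bounded function of the output.

Take $P\in\mathcal K(M_\varepsilon,\psi)$. Given $\tau=k+2$, the cycle follows $M_\varepsilon$ with θ replaced by $\theta/(1-\beta)$, started from $p\otimes\psi$. Each label has law $p$. Labels $2,\ldots,k+1$ are driven by resets or by fair signs used only once, so only the first and last labels are correlated. By (12),

$$E_PF=\beta(1-\beta)^{k+1}(k+2)\sigma+2\beta\theta^{k+1}\sigma^2\varepsilon.$$

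If $E_0T^r<\infty$ for some $r>1/2$, then Lemma 9, Hölder's inequality and BDG give

$$2\beta\sigma^2=E_0[FN_T]\le C(k+2)^2\,{\Pr}_0(\tau=k+2)^{1-1/(2r)}\,(E_0T^r)^{1/(2r)}.$$

The right side tends to 0 as $k\to\infty$, because τ is geometric. This is a contradiction. □

These results give a precise form to the suggestion that ends [9]. For discrete output, exact regenerative cycles can be obtained without evaluating the kernel. Under (D) with nonatomic φ, however, no scheme that is valid for the whole class has finite expected cost, even on the i.i.d. chain.

The lower bounds do not exclude fast schemes for narrower classes, such as a particular family of discrete-event models. We have also not decided the endpoint $r=\gamma(\lambda)$ when $b(1-\lambda)^2>1$. For regeneration distributions other than φ, we have shown that the mean cost is infinite but have not found the critical exponent.

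We can now answer the question about the red and black chain, for which $b=2$ and $\lambda=1/4$. The strings can be produced exactly. The number of transitions can be given a uniformly bounded moment of any order below $\log_2(4/3)\approx0.415$, and of no order above it.
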